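\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gi}{\gamma_{inc}}
\newcommand{\gd}{\gamma_{dec}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\kf}{\kappa_{\mathrm{fcd}}}
\newcommand{\Te}{T_\epsilon}
\newcommand{\We}{W_\epsilon}

\begin{document}
\title{Minimax-optimal adaptive-sampling trust-region methods\\ with reused common random numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shashaani, Cartis and Dzahini showed that ASTRO-DF with reused common random numbers, run in random subspaces of growing dimension, almost surely reaches an $\epsilon$-stationary point in $\tilde O(d\epsilon^{-2})$ iterations and $\tilde O(d^2\epsilon^{-4})$ oracle calls, once $\epsilon$ is below a random threshold. With one change to the sample-size inflation, we obtain $R(d/p)\epsilon^{-2}$ iterations and $Rd^2\epsilon^{-4}$ calls at every fixed subspace dimension $p$ and for all $\epsilon\le1$, where $\E R$ is bounded independently of $d$ and $p$. We prove a matching $\Omega(d^2\epsilon^{-4})$ lower bound for all algorithms under their noise assumptions. If the noise is Lipschitz with a square-integrable modulus, Cauchy steps reduce the number of calls to $R(d^2/p)\epsilon^{-4}$. At $p=d$ this gives $O(\epsilon^{-2})$ iterations and $O(d\epsilon^{-4})$ calls, which is again optimal. On each fixed problem the rates are $o(\epsilon^{-2})$ and $o(\epsilon^{-4})$. For this it suffices that the noise increments have a moment of some order $q>p$ with $q\ge2$, whereas with $q=p$ the method can fail to converge. The algorithm uses no problem constant.
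\end{abstract}

\section{Introduction}

Let $f(x)=\E[F(x,\xi)]$ be a smooth function on $\R^d$, bounded below and not necessarily convex. We seek a point with a small gradient using only values of $F$. One draw $\xi$, called a replication, may be evaluated at several points. For a method with iterates $X_k$, put
\[
\Te:=\inf\{k:\|\nabla f(X_k)\|\le\epsilon\},
\]
and let $\We$ be the number of evaluations made in the iterations $k<\Te$.

Shashaani, Cartis and Dzahini~\cite{II}, called Part~II below, bound these quantities for a trust-region method that builds a model in a random $p$-dimensional subspace and tests its step on the same replications. They prove almost sure rates $\tilde O(d\epsilon^{-2})$ and $\tilde O(d^2\epsilon^{-4})$ when $p$ grows logarithmically with the iteration count. When $p$ is tracked, their best prefactors are $d/\sqrt p$ and $p^{3/2}d^2$.

\paragraph{Three sources of loss.}
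First, bounding the finite-difference error one coordinate at a time costs $\sqrt p$. A central difference is an odd function of its direction, so for random directions the Poincar\'e inequality removes this factor. Second, controlling the noise over the whole trust region costs a factor $p$ in the sample size. For Lipschitz noise this can be avoided, because one replication has little influence on the Cauchy point. Third, asking that every late iteration be accurate forces light tails and growing parameters. We allow inaccurate iterations throughout and control them with the potential $(\|\nabla f(X_k)\|\wedge1)^4/\Delta_k^2$, where $\Delta_k$ is the radius.

\subsection{Related work}
ASTRO-DF was introduced in~\cite{astro}, and its complexity under common random numbers was studied in~\cite{ha}. The companion paper~\cite{I}, called Part~I, treats fixed $p$ without tracking the dimension. It obtains $\Te=O(\epsilon^{-2})$ and $\We=O(\epsilon^{-4}\log^2(1/\epsilon))$ almost surely. It also obtains $\E\We=O(\epsilon^{-4})$ when a constant inflation exceeds a problem-dependent threshold. With exact values, model-based methods are known to use $O(d\epsilon^{-2})$ evaluations in small subspaces and $O(d^{3/2}\epsilon^{-2})$ in the full space; see~\cite{css,cr}.

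The orders $d\epsilon^{-4}$ and $d^2\epsilon^{-4}$ are known in expectation, under different noise models, for finite-difference methods whose step sizes are set from problem constants~\cite{gl,ks,bcs}. Xia and Yuan~\cite{xy} proved the lower bounds $\Omega(d\epsilon^{-4})$ for Lipschitz sample functions and $\Omega(d\epsilon^{-2})$ for exact values. Their result does not decide whether the second factor $d$ in Part~II is necessary. For deterministic methods, the refinement of $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ is due to Gratton, Sim and Toint~\cite{gst}. Borrowed techniques are credited where they are used.

\subsection{Contributions}
\emph{Optimal bounds at every subspace dimension.} Under the noise assumption of Part~II, Theorem~\ref{thm:dim} gives the prefactors $d/p$ and $d^2$ for each $1\le p\le d$. There is no logarithm and no random threshold, and the bounds also hold in expectation. Theorem~\ref{thm:lower} shows that $d^2\epsilon^{-4}$ calls are necessary for every randomized algorithm, however it reuses replications. We know of no earlier lower bound of this order for this class.

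\emph{A factor $d$ for Lipschitz noise.} Theorem~\ref{thm:dim} also gives the prefactors $d/p$ and $d^2/p$ for Lipschitz noise. At $p=d$, both headline bounds of Part~II improve by a factor $d$.

\emph{The moment threshold for reuse.} Theorems~\ref{thm:conv} and~\ref{thm:rates} give convergence and little-$o$ rates under a single moment condition, in place of a Bernstein condition and a fourth moment. Theorem~\ref{thm:moment} shows that the required order $q>p$ is sharp.

\subsection{Relation to Part~II}
Table~\ref{tab} compares the bounds. Our rows use the self-tuned inflation of Section~\ref{sec:alg}. With the logarithmic inflation of Part~II, the iteration bounds are unchanged and the sample bounds acquire that logarithmic factor.

\begin{table}[ht]\centering\small
\caption{Orders of the bounds. The rows for Part~II omit logarithms and hold below a random threshold in $\epsilon$. The first three of them require $p$ to grow.}\label{tab}
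\begin{tabular}{lll}
\toprule
& iterations & oracle calls\\
\midrule
Part~II, orthonormal columns & $d\epsilon^{-2}$ & $p^2d^2\epsilon^{-4}$\\
Part~II, best scaling & $dp^{-1/2}\epsilon^{-2}$ & $p^{3/2}d^2\epsilon^{-4}$\\
Part~II, powers of $p$ omitted & $d\epsilon^{-2}$ & $d^2\epsilon^{-4}$\\
Part~II, full space & $d\epsilon^{-2}$ & $d^4\epsilon^{-4}$\\
Part~II, large fixed $p$ & $\epsilon^{-2-O(1/p)}$ & $\epsilon^{-4-O(1/p)}$\\
\midrule
here, Bernstein noise, any $p$ & $(d/p)\epsilon^{-2}$, optimal & $d^2\epsilon^{-4}$, optimal\\
here, Lipschitz noise, any $p$ & $(d/p)\epsilon^{-2}$, optimal & $(d^2/p)\epsilon^{-4}$, optimal at $p=d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\E_k$ and $\PP_k$ for conditioning on the iterations before $k$. Thus they average over both the sketch and the replications of iteration $k$. The Euclidean and operator norms are $\|\cdot\|$. Set
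\[
g_k:=\nabla f(X_k),\quad h_k:=\|g_k\|\wedge1,\quad E(x,\xi):=F(x,\xi)-f(x),\quad D(x,y;\xi):=E(y,\xi)-E(x,\xi).
\]
Symbols introduced in a proof or a construction are local to it.

\section{The algorithm}\label{sec:alg}

The inputs are a starting point $X_0=x_0$, deterministic dimensions $1\le p_k\le\bar p\le d$, and parameters $0<\Delta_0<\Dm$, $\eta\in(0,1)$, $0<\gd<1<\gi$, $\kappa_H\ge1$ and $\mu,\sigma_0,\kappa_s,\lambda_0>0$. Put $\omega:=\kappa_s^2/\sigma_0^2$. The inflation is $\lambda_k=\lambda_0\Lambda_k$, with one of two schedules.
\begin{itemize}
\item \emph{Prescribed:} $\Lambda_k$ is deterministic and nondecreasing, with $\Lambda_0=1$ and $\Lambda_k\to\infty$.
\item \emph{Self-tuned:} $\Lambda_k=1+\sum_{j<k}\Delta_j^2$. This imitates the accumulator of AdaGrad-Norm~\cite{wwb}.
\end{itemize}

\paragraph{Algorithm 1 (iteration $k$).}
\begin{enumerate}
\item Draw a sketch $Q_k\in\R^{d\times p_k}$. The design points are $X_k$ and $X_k\pm\Delta_kQ_ke_i$, $i\le p_k$.
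\item Evaluate all design points on one fresh i.i.d.\ stream of replications. Let $\hat\sigma_k^2(n)$ be the largest of their empirical variances, with divisor $n$, after $n$ replications. Set
\[
n_k:=\lceil\lambda_k/(\omega\Delta_k^2)\rceil,\qquad N_k:=\text{the first tested }n\ge n_k\text{ with }\hat\sigma_k^2(n)\le n\kappa_s^2\Delta_k^2/\lambda_k .
\]
Either every $n\ge n_k$ is tested, or only $n_k,2n_k,4n_k,\dots$ (\emph{doubling}).
\item From the sample means $\bar F^0,\bar F^{\pm i}$ form $[G_k]_i=(\bar F^{+i}-\bar F^{-i})/(2\Delta_k)$. Let $H_k$ be diagonal, with entries $(\bar F^{+i}-2\bar F^0+\bar F^{-i})/\Delta_k^2$ clipped to $[-\kappa_H,\kappa_H]$.
\item Compute a step $S_k$ with $\|S_k\|\le\Delta_k$ and predicted decrease $P_k:=-G_k^\top S_k-\frac12S_k^\top H_kS_k$. Let $\bar F^s$ be the sample mean at $X_k^s:=X_k+Q_kS_k$ over the same $N_k$ replications.
\item The iteration succeeds if $\mathcal C_k:=\{\mu\|G_k\|\ge\Delta_k\}$ holds and $\bar F^0-\bar F^s\ge\eta P_k$. Set $(X_{k+1},\Delta_{k+1})$ to $(X_k^s,\gi\Delta_k\wedge\Dm)$ on success, and to $(X_k,\gd\Delta_k)$ otherwise.
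\end{enumerate}
The iteration makes $O_k:=(2p_k+2)N_k$ oracle calls. The method of Part~II is the case in which every $n$ is tested and $\Lambda_k$ is proportional to a power of $\log(k+2)$.

\section{Assumptions}

\begin{assumption}[objective]\label{a:f}
$\nabla f$ is $L$-Lipschitz and $f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[oracle]\label{a:var}
$F$ is jointly measurable, its sample paths are continuous, and $\E[E(x,\xi)^2]\le v_F$ for all $x$.
\end{assumption}

\begin{assumption}[step]\label{a:step}
$S_k$ is a Borel function of the model and the radius. For some $\kf\in(0,1]$,
\[
P_k\ge\tfrac12\kf\|G_k\|\min\{\|G_k\|/\kappa_H,\Delta_k\}.
\]
\end{assumption}

\begin{assumption}[increments]\label{a:inc}
One of the following holds for all $x,y$, with $D=D(x,y;\xi)$:
\begin{itemize}
\item[(M)] $\|D\|_{L^q}\le\sigma\|x-y\|$, for some $q\ge2$ with $q>\bar p$;
\item[(B)] $\E|D|^j\le\frac{j!}2b_D^{j-2}\sigma^2\|x-y\|^j$ for all integers $j\ge2$;
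\item[(L)] $|D|\le\ell(\xi)\|x-y\|$, where $\E\ell^2\le\sigma^2$.
\end{itemize}
\end{assumption}

Each alternative gives $\E D^2\le\sigma^2\|x-y\|^2$. Part~II assumes (B) for nearby points. This implies (B) for all pairs, by subdividing the segment and applying Minkowski's inequality.

\begin{assumption}[sketch]\label{a:Q}
$Q_k$ is independent of the past and of the replications, and $\|Q_k\|\le1$. There are $\alpha\in(0,1]$, an index $k_0$ and
\[
0\le\beta<\beta_\star:=\frac{1-\gi^{-2}}{\gd^{-2}-\gi^{-2}}
\]
such that $\PP(\|Q_k^\top v\|<\alpha\|v\|)\le\beta$ for all $v\in\R^d$ and $k\ge k_0$.
\end{assumption}

\begin{remark}[the sketches of Part~II are covered]
A bound $\|Q_k\|\le\kappa_Q$ reduces to $\kappa_Q=1$ by the substitution $x=\kappa_Qy$. Summable misalignment probabilities satisfy Assumption~\ref{a:Q} for large $k_0$. The conclusions of~\cite[\S8]{II} at fixed $p$ require, in particular, $\beta<ae^{-s}/s$, where $a=2\log\gi$ and $s=2\log(\gi/\gd)$. This is at most $(e^a-1)/(e^s-1)=\beta_\star$.
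\end{remark}

A \emph{Haar sketch} consists of the first $p_k$ columns of a uniformly distributed orthogonal matrix.

\begin{proposition}\label{p:haar}
Haar sketches with $p_k\ge p\ge1$ satisfy Assumption~\ref{a:Q} with $k_0=0$, $\beta=\beta_\star/2$ and $\alpha^2=\beta^2p/(ed)$.
\end{proposition}
\begin{proof}
The case $p_k=d$ is trivial. Otherwise, for a unit vector $v$ and $t<1$, \cite[Lemma~2.2]{dg} gives $\PP(\|Q_k^\top v\|^2\le tp_k/d)\le(te^{1-t})^{p_k/2}$. Take $t=\beta^2/e$.
\end{proof}

We track the dimension in two settings. Both use Haar sketches with a fixed $p_k=p\in\{1,\dots,d\}$.
\begin{itemize}
\item The \emph{Bernstein regime}: (B) holds and $\lambda_0=p$. Any step satisfying Assumption~\ref{a:step} is allowed.
\item The \emph{Lipschitz regime}: (L) holds, $\lambda_0=1$, doubling is used, and $S_k$ is the Cauchy point. This is the minimizer of the model along $-G_k$ within the trust region, for which $\kf=1$.
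\end{itemize}
A constant is \emph{dimension-free} if it depends only on $L,f(x_0)-f^*,v_F,\sigma,b_D,\kf$, the schedule, and the parameters of Section~\ref{sec:alg} other than $\lambda_0$. Assumptions~\ref{a:f}--\ref{a:Q} are in force through Section~\ref{sec:upper}.

\section{Estimation error at the adaptive sample size}

In this section we condition on the iterations before $k$ and abbreviate $x=X_k$, $\Delta=\Delta_k$, $Q=Q_k$, $p=p_k$. Define
\[
\bar D(s,n):=\frac1n\sum_{j\le n}D(x,x+Qs;\xi_j),\qquad
\Gamma_k:=\frac{\|G_k-Q^\top g_k\|}{\Delta},\qquad Z_k:=\frac{\bar D(S_k,N_k)}{\Delta^2}.
\]
Given $Q$, the replications are i.i.d., so sample means are reverse martingales in $n$. For centered i.i.d.\ vectors $z_j$, Doob's inequality therefore gives
\begin{equation}\label{e:doob}
\E\sup_{n\ge n_k}\Big\|\frac1n\sum_{j\le n}z_j\Big\|^2\le\frac{4\E\|z_1\|^2}{n_k},\qquad\text{where}\quad\frac1{n_k}\le\frac{\omega\Delta^2}{\lambda_k}.
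\end{equation}

\subsection{The sample size}
The first lemma uses Wald's identity in the manner of Chow and Robbins~\cite{chow}.

\begin{lemma}\label{l:N}
There is a constant $\kappa_N$, dimension-free in both regimes, such that $\E_kN_k\le\kappa_N\lambda_k\Delta^{-2}$.
\end{lemma}
\begin{proof}
Fix $Q$ and put $a=\lambda_k/(\kappa_s^2\Delta^2)$. Suppose that $\hat\sigma_k^2(n)\le V+\frac1n\sum_{j\le n}A(\xi_j)$ for all $n\ge n_k$, where $V,A\ge0$. Let $N'=N_k\wedge l$ for a tested size $l$. If $N'>n_k$, the preceding tested size $n\ge N'/2$ failed the test, so $n^2\le aVn+a\sum_{j\le N'}A(\xi_j)$. In all cases, therefore,
\[
N'\le n_k+2aV+2\Big(a\sum_{j\le N'}A(\xi_j)\Big)^{1/2}.
\]
By Jensen's inequality and Wald's identity, the last term has mean at most $2(a\,\E A\,\E N')^{1/2}\le2a\E A+\frac12\E N'$. Letting $l\to\infty$ gives $\E N_k\le2n_k+4a(\E V+\E A)$.

Let $D_1,\dots,D_{2p}$ be the increments from $x$ to the other design points. An empirical variance is at most the empirical second moment about the true mean. So we may take $V=0$ and $A=2E(x,\xi)^2+2\max_iD_i^2$. Then $\E A\le2v_F+4p\sigma^2\Delta^2$ in general, and $\E A\le2v_F+2\sigma^2\Delta^2$ under (L).

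In the Bernstein regime take instead $A=2E(x,\xi)^2$ and $V=2\sup_{n\ge n_k}\max_i\frac1n\sum_{j\le n}D_i(\xi_j)^2$. Apply \eqref{e:doob} to the vector $(D_i^2-\E D_i^2)_i$, using $\E D_i^4\le12b_D^2\sigma^2\Delta^4$. This gives
\[
\E V\le2\sigma^2\Delta^2+20b_D\sigma\Delta^2\sqrt{p/n_k},\qquad p/n_k\le\omega\Dm^2 .
\]
Finally, $n_k\le(\omega^{-1}+\Dm^2/\lambda_0)\lambda_k\Delta^{-2}$.
\end{proof}

\subsection{The model gradient}
Let $\phi$ be odd and $l$-Lipschitz on the unit sphere of $\R^d$, and let $u$ be uniform on that sphere. Then
\begin{equation}\label{e:poinc}
\E\phi(u)^2\le2l^2/d .
\end{equation}
For $d\ge2$ this follows from the Poincar\'e inequality $\operatorname{Var}\phi(u)\le l^2/(d-1)$, and for $d=1$ it is immediate. Applying concentration on the sphere to central differences is an idea of Shamir~\cite{shamir}.

\begin{lemma}\label{l:G}
$\E_k\Gamma_k^2\le2pL^2+8p\sigma^2\omega/\lambda_k$. For Haar sketches the first term may be replaced by $4L^2$. If (L) holds as well, the second may be replaced by $16\sigma^2\omega/\lambda_k$.
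\end{lemma}
\begin{proof}
With $u_i=Qe_i$, we have $[G_k-Q^\top g_k]_i=b(u_i)+\frac1{N_k}\sum_{j\le N_k}z_i(\xi_j)$, where
\[
b(u):=\frac{f(x+\Delta u)-f(x-\Delta u)}{2\Delta}-g_k^\top u,\qquad z_i(\xi):=\frac{D(x-\Delta u_i,x+\Delta u_i;\xi)}{2\Delta}.
\]
The function $b$ is odd. On the unit ball its gradient $\frac12[\nabla f(x+\Delta u)+\nabla f(x-\Delta u)]-g_k$ has norm at most $L\Delta$. Hence $\sum_ib(u_i)^2\le pL^2\Delta^2$. For Haar sketches, \eqref{e:poinc} bounds the mean of this sum by $2L^2\Delta^2$.

The vector $z=(z_i)$ always satisfies $\E_k\|z\|^2\le p\sigma^2$. Under (L), $z_i$ is an odd $\ell(\xi)$-Lipschitz function of $u_i$, so for Haar sketches
\begin{equation}\label{e:z}
\E_k\|z\|^2\le2\sigma^2p/d\le2\sigma^2 .
\end{equation}
Now use \eqref{e:doob} and $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$.
\end{proof}

\subsection{The trial point: arbitrary steps}
For an arbitrary step we use chaining, as Part~I does. Here it is carried out in $L^q$, as in Kolmogorov's continuity criterion.

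\begin{lemma}\label{l:unif}
Let $U_n:=\sup_{\|s\|\le\Delta}|\bar D(s,n)|$. Then $\PP_k(|Z_k|>t)\le\E_kU_{n_k}/(t\Delta^2)$ for $t>0$. With $C$ absolute,
\[
\E_kU_n\le\begin{cases}C_{\bar p,q}\,\sigma\Delta/\sqrt n&\text{under (M)},\\ C\Delta\big(\sigma\sqrt{p/n}+b_Dp/n\big)&\text{under (B)},\\ C\sigma\Delta\sqrt{p/n}&\text{under (L)}.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a continuous random field on the unit ball of $\R^p$ with $\zeta(0)=0$. Suppose $\|\zeta(t)-\zeta(t')\|_{L^q}\le A\|t-t'\|$ for some $q>p$. Take $2^{-i}$-nets of size at most $(3\cdot2^i)^p$, the zeroth being $\{0\}$. Link each point of net $i$ to a point of net $i-1$ within distance $2^{1-i}$. The largest increment over these links has mean at most $(3\cdot2^i)^{p/q}2^{1-i}A$. Summing over $i\ge1$ and using continuity,
\begin{equation}\label{e:chain}
\E\sup|\zeta|\le6A/(2^{1-p/q}-1).
\end{equation}
For $q=2p$ the right side is at most $15A$.

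Fix $Q$ and let $\zeta(t)=\bar D(\Delta t,n)$. We use three standard moment inequalities~\cite{blm}. Under (M), the Marcinkiewicz--Zygmund inequality gives $A=C_q\sigma\Delta/\sqrt n$. Under (B), integrating Bernstein's inequality gives $A=C\Delta(\sigma\sqrt{q/n}+b_Dq/n)$, and we take $q=2p$. Under (L), symmetrize with random signs, at the cost of a factor $2$, and condition on the replications. Khintchine's inequality with $q=2p$ then gives $A=\sqrt{2p}\,\Delta(\sum_j\ell(\xi_j)^2)^{1/2}/n$, whose mean is at most $\sigma\Delta\sqrt{2p/n}$.

Finally, $U_n$ is an integrable supremum of countably many absolute values of reverse martingales, so it is a reverse submartingale. Since $\Delta^2|Z_k|\le\sup_{n\ge n_k}U_n$, Doob's maximal inequality gives the first claim.
\end{proof}

\subsection{The trial point: Cauchy steps}
To remove $p$ we use the second-moment calculation from the theory of algorithmic stability~\cite{fv,bkz}, in a form that allows unbounded moduli.

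\begin{lemma}\label{l:stab}
Let $y(\xi)$ take values in a finite-dimensional normed space. Suppose $\E\ell^2\le\sigma^2$ and $\nu:=\E[\ell(\xi)\|y(\xi)\|]<\infty$. Suppose that, for all $v,v'$,
\[
\E\psi(v,\xi)=0,\qquad|\psi(v,\xi)|\le A\ell(\xi),\qquad|\psi(v,\xi)-\psi(v',\xi)|\le B\ell(\xi)\|v-v'\|.
\]
Then, with $\bar y=\frac1n\sum_{j\le n}y(\xi_j)$,
\[
\E\Big|\frac1n\sum_{j\le n}\psi(\bar y,\xi_j)\Big|\le\frac{A\sigma}{\sqrt n}+\frac{2B\nu}n .
\]
\end{lemma}
\begin{proof}
Write $y_i=y(\xi_i)$ and $\ell_i=\ell(\xi_i)$. Put $V_i=\psi(\bar y-y_i/n,\xi_i)$ and $V_i^j=\psi(\bar y-(y_i+y_j)/n,\xi_i)$ for $i\ne j$. Replacing each $\psi(\bar y,\xi_i)$ by $V_i$ changes the average by at most $B\nu/n$ in $L^1$.

The variable $V_j^i$ does not involve $\xi_i$, while $V_i$ and $V_i^j$ integrate to zero over $\xi_i$. The same holds with $i$ and $j$ exchanged. Hence
\[
\E[V_iV_j]=\E[(V_i-V_i^j)(V_j-V_j^i)]\le\frac{B^2}{n^2}\E\big[\ell_i\|y_j\|\,\ell_j\|y_i\|\big]=\frac{B^2\nu^2}{n^2}.
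\]
It follows that $\E(\frac1n\sum_iV_i)^2\le A^2\sigma^2/n+B^2\nu^2/n^2$.
\end{proof}

\begin{lemma}\label{l:cauchy}
In the Lipschitz regime, with $\kappa_S:=\mu+3\kappa_H\mu^2$,
\[
\E_k[|Z_k|\mathbf 1_{\mathcal C_k}]\le4\sigma\sqrt{\omega/\lambda_k}+14\kappa_S\sigma^2\omega/\lambda_k .
\]
\end{lemma}
\begin{proof}
For $a\in\R^p$ and $\|H\|\le\kappa_H$ define
\[
r=\|a\|\vee\mu^{-1},\qquad u=a/r,\qquad s(a,H)=-u/\max\{1,u^\top Hu/r\}.
\]
Minimizing the model along $-G_k$ shows that $S_k=\Delta\,s(G_k/\Delta,H_k)$ on $\mathcal C_k$. The vector $u$ is the projection of $\mu a$ onto the unit ball, so it is $\mu$-Lipschitz in $a$. Also, $1/r$ is at most $\mu$ and is $\mu^2$-Lipschitz. Consequently $\|s\|\le1$, and $s$ is $\kappa_S$-Lipschitz for the norm $\|a\|+\|H\|$.

Fix $Q$ and $n$. Let $S(n)$ be $\Delta\,s$ evaluated at the model built from $n$ replications. Before clipping, the arguments of $s$ equal their noise-free values plus the sample mean of
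\[
y(\xi)=\Big(z(\xi)/\Delta,\ \operatorname{diag}_i\big[D(x,x+\Delta Qe_i;\xi)+D(x,x-\Delta Qe_i;\xi)\big]/\Delta^2\Big),
\]
where $z$ is as in Lemma~\ref{l:G}. Here $\|y\|\le(\|z\|+2\ell)/\Delta$. Clipping is $1$-Lipschitz, so Lemma~\ref{l:stab} applies to $\bar D(S(n),n)$ with $A=\Delta$ and $B=\kappa_S\Delta$. By \eqref{e:z}, the average of $\nu$ over $Q$ is at most $(\sqrt2+2)\sigma^2/\Delta$. Thus
\[
\E_k|\bar D(S(n),n)|\le\sigma\Delta/\sqrt n+7\kappa_S\sigma^2/n .
\]
Sum this over the possible values $n=2^in_k$, $i\ge0$, of $N_k$, and divide by $\Delta^2$.
\end{proof}

\section{Model quality}

The rest of the upper-bound analysis uses the noise only through three inequalities.

\begin{proposition}\label{p:inter}
There are positive constants $\kappa_g,\kappa_z,\kappa_N$, dimension-free in both regimes, such that for all $k$ and $t>0$,
\[
\E_k\Gamma_k^2\le\kappa_g^2,\qquad\PP_k(\mathcal C_k\cap\{|Z_k|>t\})\le\frac{\kappa_z}{t\sqrt{\Lambda_k}},\qquad\E_kN_k\le\frac{\kappa_N\lambda_0\Lambda_k}{\Delta_k^2}.
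\]
\end{proposition}
\begin{proof}
Combine Lemmas~\ref{l:N}--\ref{l:unif} with $1/n_k\le\omega\Delta_k^2/(\lambda_0\Lambda_k)$, $\Lambda_k\ge1$ and $\Delta_k\le\Dm$. In the Bernstein regime, $p$ occurs only through $p/\lambda_0=1$. In the Lipschitz regime, use Lemma~\ref{l:cauchy} and Markov's inequality in place of Lemma~\ref{l:unif}.
\end{proof}

Put $\kappa_m:=(L+\kappa_H)/2$ and $\theta:=\frac{\eta\kf}{2\mu}\min\{1,(\mu\kappa_H)^{-1}\}$. Assumption~\ref{a:step} gives $\eta P_k\ge\theta\Delta_k^2$ on $\mathcal C_k$. Taylor's theorem and the definition of $Z_k$ give
\begin{equation}\label{e:model}
|f(X_k)-f(X_k^s)-P_k|\le(\Gamma_k+\kappa_m)\Delta_k^2,\qquad\bar F^0-\bar F^s=f(X_k)-f(X_k^s)-Z_k\Delta_k^2 .
\end{equation}

\begin{lemma}\label{l:succ}
Let $\beta':=(\beta_\star-\beta)/3$. There is a constant $M_0$, dimension-free in both regimes, such that if $k\ge k_0$ and $\alpha\|g_k\|\ge M_0\Delta_k$, then $\PP_k(\text{iteration $k$ fails})\le\beta_\star-\beta'$.
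\end{lemma}
\begin{proof}
Let $t=\max\{\kappa_g/\sqrt{\beta'},\kappa_z/\beta'\}$ and
\[
M_0=t+\max\Big\{\frac1\mu,\ \kappa_H,\ \frac{2(2t+\kappa_m)}{(1-\eta)\kf}\Big\}.
\]
Outside an event of conditional probability at most $\beta+2\beta'=\beta_\star-\beta'$, three things hold: $\|Q_k^\top g_k\|\ge\alpha\|g_k\|$; $\Gamma_k\le t$; and $\mathcal C_k$ implies $|Z_k|\le t$. Then $\|G_k\|\ge(M_0-t)\Delta_k$. So $\mathcal C_k$ holds and $P_k\ge\frac12\kf(M_0-t)\Delta_k^2$. By \eqref{e:model},
\[
|\bar F^0-\bar F^s-P_k|\le(2t+\kappa_m)\Delta_k^2\le(1-\eta)P_k,
\]
and the iteration succeeds.
\end{proof}

\section{Convergence}

The first potential below is the usual one for stochastic trust regions~\cite{storm}.

\begin{lemma}[the radii]\label{l:rad}
The sum $S_\Delta:=\sum_k\Delta_k^2$ satisfies $\E S_\Delta^2\le C$, where $C$ is finite and is dimension-free in both regimes.
\end{lemma}
\begin{proof}
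Let $\nu=\theta/(2(\gi^2-\gd^2))$, $\tau=\nu(1-\gd^2)$ and $\Phi_k=f(X_k)-f^*+\nu\Delta_k^2$. Define
\[
\mathcal B_k=\mathcal C_k\cap\{|Z_k|>\theta/2\},\qquad\Xi_k=(\Gamma_k+\kappa_m+\theta/2)\mathbf 1_{\mathcal B_k}.
\]
We claim that
\begin{equation}\label{e:phi}
\Phi_{k+1}-\Phi_k\le(\Xi_k-\tau)\Delta_k^2 .
\end{equation}
On a failure the left side equals $-\tau\Delta_k^2$. On a success the radius term grows by at most $\nu(\gi^2-1)\Delta_k^2=(\theta/2-\tau)\Delta_k^2$. By \eqref{e:model}, the change in $f$ is then at most $-\theta\Delta_k^2/2$ off $\mathcal B_k$. On $\mathcal B_k$ it is at most $(\Gamma_k+\kappa_m)\Delta_k^2$, because $P_k\ge0$. This proves \eqref{e:phi}.

With $\kappa=\kappa_g+\kappa_m+\theta/2$ we have $\E_k\Xi_k^2\le\kappa^2$ and $\E_k\Xi_k\le\kappa\,\PP_k(\mathcal B_k)^{1/2}$. By Proposition~\ref{p:inter}, $\E_k\Xi_k\le\tau/2$ whenever $\Lambda_k\ge\Lambda_\star:=(8\kappa^2\kappa_z/(\theta\tau^2))^2$.

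The sum of $\Delta_k^2$ over the indices with $\Lambda_k<\Lambda_\star$ is at most a constant $B$. For the self-tuned schedule take $B=\Lambda_\star+\Dm^2$. For a prescribed one take $B=\Dm^2\,\#\{k:\Lambda_k<\Lambda_\star\}$. Summing \eqref{e:phi} and using $\Phi_n\ge0$,
\[
\frac\tau2\sum_{k<n}\Delta_k^2\le\Phi_0+\kappa B+J_n,\qquad J_n:=\sum_{k<n}(\Xi_k-\E_k\Xi_k)\Delta_k^2 .
\]
Since $J_n$ is a martingale, $\E S_\Delta\le2(\Phi_0+\kappa B)/\tau$. It follows that $\E J_n^2\le\kappa^2\Dm^2\E S_\Delta$ is bounded. Squaring the last display and letting $n\to\infty$ finishes the proof.
\end{proof}

The second potential combines the contraction of inverse radii in Part~I with the idea, used in~\cite{ps}, of placing the gradient norm inside the potential. It handles all tolerances at once.

\begin{lemma}[the inverse radii]\label{l:psi}
Let $\Psi_k:=(\alpha h_k)^4/\Delta_k^2$. Then $\E\sum_k\Psi_k\le C$. For the self-tuned schedule, also $\E\sum_k\Lambda_k\Psi_k\le C$. The constant is finite and is dimension-free in both regimes.
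\end{lemma}
\begin{proof}
Put $Y_k=\alpha h_k\le1$, so that $Y_{k+1}\le Y_k+L\Delta_k$. Let $\chi=\frac12\beta'(\gd^{-2}-\gi^{-2})\in(0,\frac12)$. Choose $M\ge M_0\vee(\gi/\Dm)$ so large that $(1+L/M)^4(1-2\chi)\le1-\chi$. Let $k\ge k_0$.

Suppose $Y_k\ge M\Delta_k$. Then $\gi\Delta_k\le\Dm$, so a success multiplies the radius by exactly $\gi$. Lemma~\ref{l:succ} gives
\[
\E_k\Psi_{k+1}\le(1+L/M)^4\big[\gi^{-2}+(\beta_\star-\beta')(\gd^{-2}-\gi^{-2})\big]\Psi_k\le(1-\chi)\Psi_k,
\]
since the bracket equals $1-2\chi$. If instead $Y_k<M\Delta_k$, then $\Psi_{k+1}\le C'\Delta_k^2$ with $C'=(M+L)^4\gd^{-2}$. In both cases,
\begin{equation}\label{e:psi}
\E_k\Psi_{k+1}\le(1-\chi)\Psi_k+C'\Delta_k^2 .
\end{equation}
Each $\Psi_k$ is at most $\gd^{-2k}\Delta_0^{-2}$. We may therefore take expectations and sum, obtaining $\chi\E\sum_{k\ge k_0}\Psi_k\le\E\Psi_{k_0}+C'\E S_\Delta$.

For the self-tuned schedule, $\Lambda_{k+1}=\Lambda_k+\Delta_k^2$ is known before iteration $k$. Multiplying \eqref{e:psi} by it gives
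\[
\E_k[\Lambda_{k+1}\Psi_{k+1}]\le(1-\chi)\Lambda_k\Psi_k+\Dm^2\Psi_k+C'\Lambda_{k+1}\Delta_k^2 .
\]
Sum again, using $\sum_k\Lambda_{k+1}\Delta_k^2\le S_\Delta+S_\Delta^2$ and Lemma~\ref{l:rad}.

The terms with $k<k_0$ are bounded. In both regimes $k_0=0$ and $\beta=\beta_\star/2$, and none of the constants involves $\alpha$.
\end{proof}

\begin{theorem}[convergence]\label{thm:conv}
There is a finite $C$, dimension-free in both regimes, such that
\begin{equation}\label{e:sums}
\E\sum_kh_k^2\le\frac C{\alpha^2},\qquad\E\sum_k\frac{O_kh_k^4}{\Lambda_k}\le\frac{C\bar p\lambda_0}{\alpha^4}.
\end{equation}
For the self-tuned schedule, the second bound holds without the divisor $\Lambda_k$. In particular, $\nabla f(X_k)\to0$ almost surely.
\end{theorem}
\begin{proof}
We have $2\alpha^2h_k^2\le\Psi_k+\Delta_k^2$. By Proposition~\ref{p:inter},
\[
\E_k[O_kh_k^4]\le4\bar p\kappa_N\lambda_0\alpha^{-4}\Lambda_k\Psi_k .
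\]
Apply Lemmas~\ref{l:rad} and~\ref{l:psi}.
\end{proof}

\section{Complexity}

\begin{theorem}[rates on a fixed problem]\label{thm:rates}
As $\epsilon\downarrow0$, $\epsilon^2\Te\to0$ almost surely and in mean. For the self-tuned schedule, $\epsilon^4\We\to0$ almost surely and in mean. For a prescribed schedule, $\We=o(\epsilon^{-4}\Lambda_{\lceil\epsilon^{-2}\rceil})$ almost surely.
\end{theorem}
\begin{proof}
If $\epsilon\le1$ and $k<\Te$, then $h_k\ge\epsilon$. Hence
\begin{equation}\label{e:count}
\epsilon^2\Te\le\sum_k(h_k\wedge\epsilon)^2,\qquad\epsilon^4\We\le\sum_kO_k(h_k\wedge\epsilon)^4,\qquad\frac{\epsilon^4\We}{\Lambda_{\Te}}\le\sum_k\frac{O_k(h_k\wedge\epsilon)^4}{\Lambda_k}.
\end{equation}
Apply Theorem~\ref{thm:conv} and dominated convergence. For the last claim, note that $\Te\le\epsilon^{-2}$ for all small $\epsilon$.
\end{proof}

By Proposition~\ref{p:haar}, this applies to Haar sketches of any fixed dimension and to all values of $\gi$ and $\gd$. For $p=1$, second moments of the noise suffice.

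\section{Dimension dependence}

\subsection{Upper bounds}\label{sec:upper}

\begin{theorem}[main upper bound]\label{thm:dim}
Let Assumptions~\ref{a:f}--\ref{a:step} hold, fix any $p\in\{1,\dots,d\}$, and use the self-tuned schedule. In either regime there is a random variable $R$, whose mean is bounded by a dimension-free constant, such that almost surely, for all $\epsilon\in(0,1]$,
\[
\Te\le R\,\frac dp\,\epsilon^{-2},\qquad
\We\le\begin{cases}R\,d^2\epsilon^{-4}&\text{in the Bernstein regime},\\ R\,(d^2/p)\,\epsilon^{-4}&\text{in the Lipschitz regime}.\end{cases}
\]
For a prescribed schedule, the same holds with $\We/\Lambda_{\Te}$ in place of $\We$.
\end{theorem}
\begin{proof}
Take
\[
R=\frac pd\sum_kh_k^2+\frac p{\lambda_0d^2}\sum_kO_kh_k^4,
\]
with $O_k/\Lambda_k$ in place of $O_k$ for a prescribed schedule. Proposition~\ref{p:haar} gives $\alpha^{-2}=4e\beta_\star^{-2}d/p$, so Theorem~\ref{thm:conv} with $\bar p=p$ bounds $\E R$. The inequalities follow from \eqref{e:count}, with $\lambda_0=p$ or $\lambda_0=1$.
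\end{proof}

\subsection{Lower bounds}

In this subsection an algorithm is any randomized procedure that adaptively chooses points $x$ and labels $j$, and observes $F(x,\xi_j)$. The $\xi_j$ are i.i.d., and a label may be used any number of times. An output point is counted as one further query.

\begin{theorem}[minimax lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L,\delta_f,\sigma,\epsilon>0$ satisfy
\[
\epsilon^2\le cL\delta_f,\qquad d\ge C\,\frac{L\delta_f}{\epsilon^2}\log\Big(2+\frac{L\delta_f+\sigma^2}{\epsilon^2}\Big).
\]
For every algorithm and each case below, there is a problem satisfying Assumptions~\ref{a:f} and~\ref{a:var}, with $f(0)-f^*\le\delta_f$ and $v_F\le C\sigma^2\epsilon^2/L^2$, on which the first $N$ queries all have $\|\nabla f\|>\epsilon$ with probability at least $3/4$.
\begin{itemize}
\item[(a)] The noise is Gaussian and satisfies (B) with $b_D=\sigma$, and $N=\lfloor c\,d^2\sigma^2L\delta_f\epsilon^{-4}\rfloor$.
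\item[(b)] The noise satisfies (L), and $N=\lfloor c\,d\,\sigma^2L\delta_f\epsilon^{-4}\rfloor$.
\item[(c)] There is no noise, and $N=\lfloor c\,dL\delta_f\epsilon^{-2}\rfloor$.
\end{itemize}
\end{theorem}

Part (a) is the new assertion. Its problems satisfy every noise hypothesis of Part~II, including the fourth moment. The orders in (b) and (c) are due to Xia and Yuan~\cite{xy}; we include them because the same proof gives them for our problem class. By (c), a method that visits $2p+2$ points per iteration needs $\Omega((d/p)\epsilon^{-2})$ iterations. This justifies the optimality claims in Table~\ref{tab}. The hard problem depends on $\epsilon$, so there is no conflict with Theorem~\ref{thm:rates}.

The random rotation and bounded change of variables below come from Carmon et al.~\cite{cdhs}. The use of a second block of variables, in which a hidden direction must be found to open each stage, comes from~\cite{xy}, as does the stage-by-stage simulation. Our objective is exactly affine in that direction until it is found. Each stage is then a Gaussian linear model, which we treat first.

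\begin{lemma}[one stage]\label{l:lin}
Let $v\sim\mathcal N(0,I_m/m)$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I_m)$ be independent, and let $\varsigma\ge0$. Suppose that vectors $a_i$ with $\|a_i\|\le1$ and labels $j_i$ are chosen adaptively, and that $\ip{v+\varsigma\xi_{j_i}}{a_i}$ is observed. For $\delta>0$ and $n\ge0$,
\[
\PP\Big(\max_{i\le n+1}\ip v{a_i}>\delta\Big)\le\frac{4n}{\delta^2m(1+m\varsigma^2)}+(n+1)e^{-m\delta^2/8}.
\]
\end{lemma}
\begin{proof}
Orthogonalize $a_i$ against the earlier vectors with the same label. The $i$th observation is then either redundant or equivalent to $\ip ve+\varsigma\zeta$. Here $e$ is a unit vector determined by the past, and $\zeta$ is standard normal and independent of $v$ and the past. The posterior of $v$ is therefore $\mathcal N(\hat v_i,\Sigma_i)$ with $\Sigma_i\preceq I_m/m$.

The posterior means form a martingale starting at $0$. With $s=e^\top\Sigma_{i-1}e\le1/m$, a nontrivial increment has conditional second moment
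\[
\frac{\|\Sigma_{i-1}e\|^2}{s+\varsigma^2}\le\frac{s/m}{s+\varsigma^2}\le\frac1{m(1+m\varsigma^2)}.
\]
Doob's inequality bounds $\PP(\max_{i\le n}\|\hat v_i\|>\delta/2)$ by the first term of the claim. Given the past, $\ip{v-\hat v_{i-1}}{a_i}$ is centered normal with variance at most $1/m$. It exceeds $\delta/2$ with probability at most $e^{-m\delta^2/8}$.
\end{proof}

\paragraph{The objective.}
Let $\delta=1/320$, and fix four $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\varphi$ is odd and nondecreasing, with $\varphi'(w)=0$ for $|w|\le1$ and for $|w|\ge4$, and $\varphi'(w)=1$ for $2\le|w|\le3$;
\item $\pi$ takes values in $[0,1]$, with $\pi(w)=0$ for $|w|\le2$ and $\pi(w)=1$ for $|w|\ge3$;
\item $\zeta$ takes values in $[0,1]$, with $\zeta(0)=1$ and $\zeta=0$ on $[1/5,\infty)$;
\item $\psi=0$ on $(-\infty,\delta]$, $0\le\psi'\le1/6$, and $c_0:=\psi(2\delta)>0$.
\end{itemize}
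For $w,y\in\R^K$ define
\begin{align*}
\chi_t(w)&=\zeta\Big(\pi(w_t)^2+\sum_{i<t}(1-\pi(w_i))^2\Big),\\
\Theta(w,y)&=-A\sum_{t\le K}\varphi(w_t)-\sum_{t\le K}\chi_t(w)\big[y_t+\psi(y_t)(w_t+3)\big].
\end{align*}
On the closed support of $\chi_t$ we have $\pi(w_t)<\frac12<\pi(w_i)$ for $i<t$. These supports are thus pairwise disjoint, and $|w_t|<3$ on the $t$th one. There the argument of $\zeta$ has gradient norm at most $\|\pi'\|_\infty$ and a bounded diagonal Hessian. So for $\|y\|_\infty\le3/2$, the second sum in $\Theta$ has value, gradient and Hessian bounded by an absolute constant $C_1$. Set $A=C_1+1$. Then $\|\nabla_w\Theta\|\le C_2\sqrt K$ for an absolute $C_2\ge1$.

Let $u_1,\dots,u_K\in\R^m$ be orthonormal, and let $v_1,\dots,v_K\in\R^m$. Put $\rho(x)=x/\sqrt{1+\|x\|^2}$ and $B=96C_2\sqrt K/c_0$. For $z,x\in\R^m$ set
\[
w_t=B\ip{u_t}{\rho(z/B)},\qquad y_t=\ip{v_t}{\rho(x)},\qquad f^\circ(z,x)=\frac{c_0}{96}\|z\|^2+\frac12\|x\|^2+\Theta(w,y).
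\]

\begin{lemma}[geometry]\label{l:geo}
Suppose $3/4\le\|v_t\|\le3/2$ for all $t$. For an absolute $C_3\ge1$, we have $\|\nabla^2f^\circ\|\le C_3$ and $f^\circ(0)-\inf f^\circ\le C_3K$. Moreover, $\|\nabla f^\circ\|\ge c_0/4$ wherever $|w_K|\le1$.
\end{lemma}
\begin{proof}
The Jacobian of $\rho$ at $x$ is $(1+\|x\|^2)^{-1/2}(I-\rho\rho^\top)$, of norm at most $1$. Its second derivative is bounded by an absolute constant. Locally $\Theta$ involves at most one $y_t$ and has a bounded Hessian. The second derivative of $z\mapsto w$ is $O(1/B)$, and $\|\nabla_w\Theta\|=O(B)$. The chain rule gives the Hessian bound. The gap bound holds because $\varphi$ is bounded.

Let $|w_K|\le1$. Suppose first that some index $i$ satisfies
\begin{equation}\label{e:push}
|w_i|\le3,\qquad\partial_{w_i}\Theta\le-c_0 .
\end{equation}
If $\|z\|\ge B$, then $\|\nabla_zf^\circ\|\ge c_0B/48-C_2\sqrt K\ge1$. Otherwise $a:=(1+\|z\|^2/B^2)^{-1/2}\ge\frac12$, and
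\[
\ip{u_i}{\nabla_zf^\circ}\le\frac{c_0w_i}{48a}+a\Big(\partial_{w_i}\Theta+\frac{3C_2\sqrt K}B\Big)\le\frac{c_0}8-\frac{31c_0}{64}\le-\frac{c_0}4 .
\]

By the choice of $A$, \eqref{e:push} holds if some $|w_i|$ lies in $[2,3]$. If none does, let $t$ be the first index with $|w_t|<2$. Near this point $\chi_t\equiv1$ and the other $\chi_i$ vanish. If $y_t\ge2\delta$, then \eqref{e:push} holds with $i=t$.

It remains to treat $y_t<2\delta$. With $a=(1+\|x\|^2)^{-1/2}$ and $\kappa=1+\psi'(y_t)(w_t+3)\in[1,2]$,
\[
\nabla_xf^\circ=x-\kappa a(I-\rho\rho^\top)v_t,\qquad\ip{v_t}{\nabla_xf^\circ}=y_t/a-\kappa a(\|v_t\|^2-y_t^2).
\]
If $\|x\|\ge4$, this gradient has norm at least $1$. Otherwise $a\ge1/5$. The inner product is then at most $-1/2$ when $y_t\le-1/2$, and at most $10\delta-1/16=-1/32$ when $-1/2<y_t<2\delta$. Hence $\|\nabla_xf^\circ\|\ge1/48\ge c_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
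\emph{The noise.} Let $m=\lfloor d/2\rfloor$, ignoring one coordinate if $d$ is odd. Assume for now that $m\ge C_4K\log(2+K+\varsigma)$, where $C_4$ is a large absolute constant and $\varsigma\ge0$. A replication consists of independent standard normal vectors $\xi^1,\dots,\xi^K\in\R^m$, and
\[
F^\circ=f^\circ-\varsigma\sum_{t\le K}\chi_t(w)\ip{\xi^t}{\rho(x)} .
\]
Each map $(z,x)\mapsto\chi_t(w)\rho(x)$ is bounded by $1$ and is $O(1)$-Lipschitz. At most one of them is nonzero at any point. So $\operatorname{Var}F^\circ\le\varsigma^2$, and a noise increment is normal with standard deviation $O(\varsigma)$ times the distance. The noise is also Lipschitz with modulus $O(\varsigma\max_t\|\xi^t\|)$, and $\E\max_t\|\xi^t\|^2\le m+\sqrt{2mK}\le3m$.

\emph{An auxiliary oracle.} Draw $(u_t)$ as a Haar frame and, independently, draw i.i.d.\ $v_t\sim\mathcal N(0,I_m/m)$. Condition on the algorithm's random seed, and let it query indefinitely. The auxiliary oracle keeps a counter $J$, initially $0$. At each query it increases $J$ for as long as $J<K$ and $y_{J+1}>\delta$. It then evaluates the formula for $F^\circ$ with $w_i$ replaced by $0$ for all $i>J$.

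This answer is the true one whenever $|w_i|\le1$ for all $i>J$. Indeed, for $J<K$, we then have $\varphi(w_i)=\pi(w_i)=0$ for those $i$, $\chi_t=0$ for $t\ge J+2$, and $\psi(y_{J+1})=0$.

Run the algorithm against the auxiliary oracle. Let $\nu_t$ be the index of the query at which the counter reaches $t$, with $\nu_0=1$. Put
\[
n_\star=\lfloor\delta^2m(1+m\varsigma^2)/400\rfloor,\qquad N^\circ=\lfloor K(n_\star+1)/2\rfloor .
\]

\emph{Most stages are long.} Fix $t$ and condition on everything except $v_t$ and the components $\xi^t$ of the replications. The index $\nu_{t-1}$ and the queries up to it do not depend on these variables. While $J=t-1$, an answer depends on them only through $\ip{v_t+\varsigma\xi_j^t}{\rho(x)}$, where $j$ is the queried label. Thus the queries from $\nu_{t-1}$ to $\nu_t$ agree with those of a strategy in Lemma~\ref{l:lin}, and
\[
\PP(\nu_{t-1}<\infty,\ \nu_t\le\nu_{t-1}+n_\star)\le\tfrac1{100}+(n_\star+1)e^{-m\delta^2/8}\le\tfrac1{50}.
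\]
If $\nu_K\le N^\circ$, at least $K/2$ of these events occur. Markov's inequality gives $\PP(\nu_K\le N^\circ)\le1/25$.

\emph{The two oracles agree.} The index $\nu_i$ and the queries up to it are determined without using $u_i,\dots,u_K$. Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. By the spherical cap bound, a query made before $\nu_i$ has $|w_i|>1$ with probability at most $2e^{-m/(4B^2)}$. A union bound over $i$ and the first $N^\circ$ queries gives $2KN^\circ e^{-m/(4B^2)}$. This is at most $1/10$ for large $C_4$, because $B^2=O(K)$ and $N^\circ\le Km^2(1+\varsigma^2)$.

The norm condition of Lemma~\ref{l:geo} fails with probability at most $2Ke^{-\Omega(m)}\le1/10$. So with probability at least $3/4$, that condition holds, the two oracles produce the same first $N^\circ$ queries, and each of them has $|w_K|\le1$. By averaging, there is a fixed $(u,v)$ satisfying the norm condition for which all these queries have $\|\nabla f^\circ\|\ge c_0/4$ with probability at least $3/4$.

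\emph{Scaling.} Take
\[
r=\frac{8C_3\epsilon}{c_0L},\qquad K=\Big\lfloor\frac{\delta_f}{Lr^2}\Big\rfloor,\qquad F=\frac{Lr^2}{C_3}F^\circ(\cdot/r).
\]
Then $K\asymp L\delta_f/\epsilon^2$, the mean is $L$-smooth, and its gap is at most $\delta_f$. Gradients and noise moduli are multiplied by $8\epsilon/c_0$, so the gradient bound becomes $2\epsilon$.

With $c'$ a small absolute constant, choose $\varsigma=c'\sigma/\epsilon$ in (a), $\varsigma=c'\sigma/(\epsilon\sqrt m)$ in (b), and $\varsigma=0$ in (c). The stated noise conditions follow. For (B), use that a centered normal variable with standard deviation $s$ has $j$th absolute moment at most $j!s^j/2$ for $j\ge2$. The hypothesis on $d$ gives the condition on $m$. Finally, $N^\circ\ge\lfloor\delta^2Km(1+m\varsigma^2)/800\rfloor\ge N$ in each case.
\end{proof}

\section{The moment threshold for reuse}

The inequality $q>\bar p$ in (M) entered through \eqref{e:chain}. It cannot be relaxed in Theorem~\ref{thm:conv}. In the example below, the model gradient encodes one replication, and that replication has a spike at the resulting trial point. Encoding a sample in an iterate is a device from overfitting constructions in stochastic convex optimization, such as~\cite{ssk}.

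\begin{theorem}\label{thm:moment}
Let $p=d\ge2$ and $Q_k=I$. Fix any parameters and either schedule. There are a problem and a step rule satisfying Assumptions~\ref{a:f}--\ref{a:step}, with $\|D(x,y;\xi)\|_{L^p}\le\sigma\|x-y\|$ for some finite $\sigma$, such that $\nabla f(x_0)\ne0$ and, with positive probability, $X_k=x_0$ for all $k$.
\end{theorem}
\begin{proof}
Write $\gamma=\gd$. On a run in which every iteration fails, the radii are $r_k=\gamma^k\Delta_0$. The floors $n_k$ are then deterministic, with $n_k\ge c\gamma^{-2k}$ for some $c>0$. Below, $n_k$ denotes these numbers.

\emph{Objective and step.} Let $x_0=0$, $B=4\kappa_H\Dm$ and $g=B(1,\dots,1)/(2\sqrt p)$. Take $f$ smooth and compactly supported, with $f(x)=g^\top x$ near the ball $\|x\|\le\Delta_0$. Use the step $-\Delta_kG_k/B$ when $B/4\le\|G_k\|\le B$, and the Cauchy point otherwise. In the first case $P_k\ge\frac7{32}\Delta_k\|G_k\|$, so Assumption~\ref{a:step} holds with $\kf=1/4$.

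\emph{Replications.} Let $\mathcal V=[-a,a]^p$, where $a=\min\{B/(4\sqrt p),\sigma_0/(2\Delta_0)\}$. A replication has a level $k$, drawn with probability $(1-\gamma)\gamma^k$. It has a rank $l$, uniform on $\{1,\dots,2^kn_k^2\}$. It also carries a vector $V$, uniform on a finite symmetric set $\mathcal V_{k,l}\subset\mathcal V$ chosen below. Define
\[
b(x)=2r_k\sum_iV_i\Big(1-\frac{2\|x/r_k-e_i\|}{1-\gamma}\Big)_+,\qquad
u(x)=\sum_{w\in\Sigma_{k,l}}\phi_{k,l}\Big(x+\frac{r_k}B\Big(g+\frac{w+V}{n_k}\Big)\Big).
\]
Here $\Sigma_{k,l}$ is the finite set of sums of at most $n_k-1$ elements of $\bigcup_{l'<l}\mathcal V_{k,l'}$, allowing repetitions and the empty sum. The function $\phi_{k,l}\ge0$ is smooth, with $\phi_{k,l}(0)=n_k(B+1)\Delta_0$.

The field $b$ is centered, uniformly bounded and uniformly Lipschitz. Among the design points $0,\pm r_{k'}e_i$ of all iterations, it can be nonzero only at the points $r_ke_i$, where it equals $2r_kV_i$. It vanishes on the open set
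\[
\mathcal O=\{x:\|x\|<\Delta_0,\ x_i<0\text{ for all }i\}.
\]
This set contains no design point. It does contain the compact set $-(r_k/B)(g+\mathcal V)$, in which all spike centers lie.

We choose $\phi_{k,l}$ and $\mathcal V_{k,l}$ by induction on $l$. For $p\ge2$, a bump of given height can have arbitrarily small support and arbitrarily small $\int\|\nabla\phi\|^p$. To see this, interpolate logarithmically between radii $s<s'$ and mollify; the integral is $O(\log^{1-p}(s'/s))$. So we may choose $\phi_{k,l}$ such that $u$ is supported in $\mathcal O$ and $\sup_x\|\nabla u(x)\|_{L^p}\le1/2$ when $V$ is uniform on $\mathcal V$. Since $\nabla u$ is bounded and uniformly continuous in $(x,V)$, a sufficiently fine symmetric grid $\mathcal V_{k,l}$ gives the bound $1$.

Averaging over levels and ranks yields $\|u(x)-u(y)\|_{L^p}\le\|x-y\|$ and $\|u(x)\|_{L^p}\le\Delta_0$. Thus $F=f+b+u-\E u$ has the required properties.

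\emph{Failure at every iteration.} Let $\mathcal E_k$ be the event that some of the first $n_k$ replications of iteration $k$ have level $k$, and that their ranks are distinct. These events are independent, each has positive probability, and
\[
\PP(\mathcal E_k^c)\le\exp(-(1-\gamma)\gamma^kn_k)+2^{-k-1}
\]
is summable. Hence $\PP(\bigcap_k\mathcal E_k)>0$.

On this intersection, suppose that all iterations before $k$ failed. The noise at each design point is at most $\sigma_0$ in absolute value, so $N_k=n_k$. Also $G_k=g+n_k^{-1}\sum V$, where the sum runs over the replications of level $k$. Therefore $B/4\le\|G_k\|\le3B/4$, and the trial point is $-r_kG_k/B$. This is the center of a spike of the level-$k$ replication of highest rank. All spikes are nonnegative, so
\[
\bar F^s-\bar F^0\ge-B\Delta_0+(B+1)\Delta_0-\Delta_0=0 .
\]
Iteration $k$ fails as well.
\end{proof}

\section{Concluding remarks}

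Under the noise assumptions of Part~II, the minimax sample complexity is of order $d^2\epsilon^{-4}$. The trust-region method with reuse attains it at every subspace dimension, so enlarging the subspace reduces the number of iterations without increasing the order of the sampling cost. For Lipschitz noise, enlarging the subspace reduces both bounds, down to the optimal $d\epsilon^{-4}$ calls.

These results have limits. Optimality refers to $d$, $p$ and $\epsilon$ with the other constants fixed, and the lower bound is proved for $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. We do not know whether the method attains $d\epsilon^{-4}$ for Lipschitz noise when $p\ll d$. Finally, Theorem~\ref{thm:moment} uses a particular step rule and the identity sketch, so fewer moments may suffice for Cauchy steps with Haar sketches.

\begin{thebibliography}{99}\small
\bibitem{bcs} A.~S. Berahas, L.~Cao, K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
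\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bkz} O.~Bousquet, Y.~Klochkov, N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{cr} C.~Cartis, L.~Roberts. A note on the complexity of random subspace model-based methods for derivative-free optimization. arXiv:2608.17307, 2026.
\bibitem{css} A.~Chaudhry, K.~Scheinberg, S.~Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.
\bibitem{storm} R.~Chen, M.~Menickelly, K.~Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.} 169, 2018.
\bibitem{chow} Y.~S. Chow, H.~Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 1965.
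\bibitem{dg} S.~Dasgupta, A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{I} K.~J. Dzahini, S.~Shashaani, C.~Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part~I: common random numbers meet supermartingales. arXiv:2611.10296, 2026.
\bibitem{fv} V.~Feldman, J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem{gl} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{gst} S.~Gratton, C.-K. Sim, Ph.~L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124, 2024.
\bibitem{ha} Y.~Ha, S.~Shashaani, R.~Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.
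\bibitem{ks} G.~Kornowski, O.~Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504, 2023.
\bibitem{ps} C.~Paquette, K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{ssk} M.~Schliserman, U.~Sherman, T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.
\bibitem{shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{II} S.~Shashaani, C.~Cartis, K.~J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part~II: a new pathwise analysis with randomized subspaces. arXiv:2611.18174, 2026.
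\bibitem{astro} S.~Shashaani, F.~S. Hashemi, R.~Pasupathy. ASTRO-DF: a class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{wwb} R.~Ward, X.~Wu, L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{xy} Y.~Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\end{thebibliography}
\end{document}
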